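\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\sas}{\sigma_{\rm as}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Fb}{\bar F}

\title{Optimal nonasymptotic error bounds for regenerative MCMC\\ in the quantum query model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regenerative MCMC estimates a stationary mean from $n$ transitions with an error of order $\sas/\sqrt n$. We determine, up to absolute constants, what replaces this bound when the program simulating one transition can be called and inverted on a quantum computer. We consider discrete chains with identifiable regenerations and finite asymptotic variance, and we count calls to the program. Let $\tau$ be the length of a tour and $p_i=\Pr(\tau>i)/\E\tau$. Once $n$ reaches the median of the length-biased law of $\tau$, an estimator with no inputs other than $n$ and $\alpha$ makes $O(n\ln(1/\alpha))$ calls and has error
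$O\big(\sas\, n^{-1}\sum_{i<n}\sqrt{p_i}\big)$
with probability at least $1-\alpha$. For every law of $\tau$ with finite mean and every $\alpha\le1/4$, this is optimal in the worst case over all chains, reversible or not, with that law and a given bound on $\sas$. In this minimax sense, the rate $1/n$ is attainable if and only if $\sum_t\sqrt{\Pr(\tau\ge t)}<\infty$. A finite second moment of $\tau$ does not suffice. The main tool is a quantum counterpart of Wald's identity. We also solve the corresponding problem for general Monte Carlo samples with a random running time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the task of computing the mean $\theta=\pi(f)$ of a possibly unbounded function, given a program which simulates a Markov chain with stationary distribution $\pi$. The basic question is how often the program must be called to reach a given accuracy with a given confidence. For chains whose regenerations can be identified, {\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN} gave a nonasymptotic answer. Their estimator stops at the first regeneration from time $n$ on. Its mean square error is at most
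\begin{equation}\label{eq:LMN}
 \frac{\sas^2}{n}\Big(1+\frac{n_0}{n}\Big),
\end{equation}
where $\sas^2$ is the asymptotic variance and $n_0$ is twice the mean of the stationary overshoot distribution $(p_i)$ of the regeneration times.

We ask the same question for a quantum computer. For independent samples of fixed cost the answer is due to Kothari and O'Donnell \cite{KO}: the error $\sigma/\sqrt n$ becomes $\sigma/n$. In MCMC the independent samples are the tours between regenerations, and their lengths are random. A classical algorithm pays the mean length for each tour, by Wald's identity. A quantum algorithm handles all tours in superposition and seems obliged to wait for the longest one. We show that the best possible error is of order
\begin{equation}\label{eq:answer}
 \frac{\sas}{n}\sum_{i=0}^{n-1}\sqrt{p_i}.
\end{equation}
The upper and lower bounds agree up to absolute constants, separately for every distribution of the tour length, provided that tours of length at most $n$ account for at least half of the running time of the chain. The lower bound is a worst case over chains with that distribution. We assume no reversibility, aperiodicity or spectral gap. Cost is measured by the number of calls to the program.

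Section \ref{sec:setting} describes the setting and Section \ref{sec:main} states the main result, Theorem \ref{th:main}. Its proof has three parts.

First, in Section \ref{sec:wald}, we show that a quantum algorithm can use tours at an amortized price of order $\sum_t\sqrt{\Pr(\tau\ge t)}$ each. The classical price is $\sum_t\Pr(\tau\ge t)$. This holds whatever the algorithm does with the tours.

Next, in Section \ref{sec:conf}, we construct the estimator. It is essentially the estimator of \cite{LMN} followed by one quantum correction. The tail of $\tau$ is learned within the same budget, so nothing has to be known in advance.

Finally, in Section \ref{sec:lower}, we prove the lower bound. It includes the dependence on the confidence level and shows that the median trick loses only a constant factor.

In Section \ref{sec:bounding} we evaluate \eqref{eq:answer} in the three settings of \cite{LMN}: a second moment of the tour length, uniform ergodicity and a drift condition. In the first of these an extra factor $\sqrt{\ln(1+n/n_0)}$ turns out to be unavoidable. Section \ref{sec:example} gives an example. Earlier work, including the sources of the techniques we borrow, is discussed in Section \ref{sec:discuss}.

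Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

\section{Regenerative simulation with quantum calls}\label{sec:setting}

Let $P$ be a $\pi$-irreducible transition kernel on a countable space $\mathcal X$ with $\pi P=\pi$, and let $\pi(|f|)<\infty$.

\begin{ass}[Small set]\label{as:small}
There are a set $J$ with $\pi(J)>0$, a number $\beta>0$ and a probability distribution $\nu$ such that $P(x,\cdot)\ge\beta\,\Ind(x\in J)\,\nu(\cdot)$.
\end{ass}

Let $(X_t,\Gamma_t)$ be the split chain of \cite{AN,Num}, started from $X_0\sim\nu$. Thus $\Gamma_t=1$ with probability $\beta\,\Ind(X_t\in J)$, and in that case $X_{t+1}$ is drawn afresh from $\nu$. The trajectory falls into i.i.d.\ tours. For the first one put
\[
 \tau:=\min\{t\ge1:\Gamma_{t-1}=1\},\qquad \Xi(f):=\sum_{t=0}^{\tau-1}f(X_t),\qquad d:=\Xi(f)-\theta\tau .
\]
Kac's theorem gives $m:=\E\tau<\infty$ and $\E d=0$. We write $\|Y\|=(\E Y^2)^{1/2}$ and define
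\[
 \sas^2:=\frac{\|d\|^2}{m},\qquad \Fb(t):=\Pr(\tau\ge t),\qquad p_i:=\frac{\Fb(i+1)}{m},\qquad
 n_0:=\frac{\E\tau^2}{m}-1=2\sum_{i\ge0} ip_i .
\]
We allow $n_0=\infty$.

It is convenient to describe the program in slightly greater generality. By a \emph{generator} we mean a Markov chain $Z_0,Z_1,\dots$ on a countable set of symbols, with a fixed initial symbol, in which each symbol has finitely many successors. Each symbol carries a bit saying whether it is terminal. The tour is $Z_1,\dots,Z_\tau$, where $\tau$ is the first $t\ge1$ with $Z_t$ terminal, and we assume $\tau<\infty$ a.s. For MCMC we take $Z_t=(X_{t-1},\Gamma_{t-1},f(X_{t-1}))$. If regenerations are identified retrospectively as in \cite{MTY}, we append $X_t$ to this symbol.

Recall that a quantum algorithm applies unitary operators to a unit vector. A measurement returns a basis label with probability equal to the squared modulus of its coefficient.

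\begin{ass}[Source code]\label{as:code}
The generator, with transition probabilities $\check P$, is available as a unitary operator $O$ such that
\[
 O\,\ket z\ket 0=\ket z\sum_{z'}\sqrt{\check P(z,z')}\,\ket{z'}\ket{w_{z,z'}},
\]
where the $w_{z,z'}$ are arbitrary unit vectors.
\end{ass}

This is the model of \cite{KO,Mon}, applied to one transition. A classical randomized circuit yields such an operator, with $w_{z,z'}$ holding its random bits and scratch work. One \emph{call} is one controlled application of $O$ or $O^{-1}$. Operations that do not depend on the chain, including arithmetic, are exact and free. An algorithm has to work for every $O$ of the above form. A classical transition is one call followed by a measurement.

Our bounds involve the quantities
\[
 \Lambda_n:=\sum_{t=1}^n\sqrt{\Fb(t)},\qquad \delta_n:=\frac{\Lambda_n}{n},\qquad
 \rho(n):=\frac{\delta_n}{\sqrt m}=\frac1n\sum_{i=0}^{n-1}\sqrt{p_i}.
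\]
Monotonicity of $\Fb$ and the inequalities of Cauchy--Schwarz and Minkowski give
\begin{equation}\label{eq:facts}
 \Pr(\tau>n)\le\delta_n^2\le\frac mn,\qquad \|\tau\wedge n\|\le\Lambda_n\le\sqrt{nm}.
\end{equation}
Finally, let
\[
 n_*:=\min\{n:\ \E\,\tau\Ind(\tau\le n)\ge m/2\}
\]
be the median of the length-biased law of $\tau$. It is always finite, and $n_*\le2(n_0+1)$ by Markov's inequality.

\section{Main Theorem}\label{sec:main}

\begin{thm}\label{th:main}
Let $n\ge1$ be an integer and $0<\alpha\le1/4$.
\begin{itemize}
\item[(i)] There is an estimator $\hat\theta$, depending only on $n$ and $\alpha$, which makes at most $Cn\ln(1/\alpha)$ calls and has the following property. If Assumptions \ref{as:small} and \ref{as:code} hold, $\sas<\infty$ and $n\ge n_*$, then
\[
 \Pr\big(|\hat\theta-\theta|>C\sas\,\rho(n)\big)\le\alpha .
\]
\item[(ii)] Fix $\sigma>0$ and any law $F$ on $\{1,2,\dots\}$ with finite mean. Let $\hat\theta$ be any quantum algorithm, possibly depending on $F$ and $\sigma$, which makes at most $cn\ln(1/\alpha)$ calls. Then there are a chain and a function satisfying Assumptions \ref{as:small} and \ref{as:code}, with $\tau\sim F$ and $\sas\le\sigma$, such that
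\[
 \Pr\big(|\hat\theta-\theta|>c\,\sigma\rho(n)\big)>\alpha .
\]
\end{itemize}
\end{thm}

The sequence $\rho(n)$ is nonincreasing and $n\rho(n)$ is nondecreasing. A constant factor in the budget therefore changes the error by at most a constant factor, and the two parts combine as follows.

\begin{cor}\label{cor:main}
Let $e(N,\alpha)$ be the infimum of the errors that $N$ calls can guarantee with probability $1-\alpha$ over all chains with $\tau\sim F$ and $\sas\le\sigma$. If $\alpha\le1/4$ and $n:=\lfloor N/\ln(1/\alpha)\rfloor\ge Cn_*$, then
\[
 c\,\sigma\rho(n)\le e(N,\alpha)\le C\sigma\rho(n).
\]
In particular, for fixed $\alpha$, we have $e(N,\alpha)=O(1/N)$ if and only if $\sum_t\sqrt{\Fb(t)}<\infty$.
\end{cor}

\begin{rem}
By \eqref{eq:facts} we have $\rho(n)\le n^{-1/2}$, the classical rate in \eqref{eq:LMN}. For every $h$,
$n\rho(n)\le\sqrt h+(n\sum_{i\ge h}p_i)^{1/2}$. Hence $\rho(n)=o(n^{-1/2})$ for every law with finite mean. For $\tau\equiv1$ we have $\rho(n)=1/n$, as in \cite{KO}.
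\end{rem}

The same arguments apply to any Monte Carlo method whose samples take a random time to produce, such as a perfect sampler or an unbiased estimator of the type in \cite{RG}. Classically the error of such a method is governed by the product of the variance and the mean running time \cite{GW}. Here is the quantum analogue, in which $\E\tau$ may be infinite.

\begin{thm}\label{th:mean}
Let $n\ge1$ and $0<\alpha\le1/4$. Consider generators satisfying Assumption \ref{as:code}, and let $Y$ be a given function of the tour, with finite standard deviation $\sd(Y)$.
\begin{itemize}
\item[(i)] An algorithm which knows neither the law of $\tau$ nor that of $Y$ makes at most $Cn\ln(1/\alpha)$ calls and, if $\Pr(\tau\le n)\ge1/2$, estimates $\E Y$ to within $C\sd(Y)\,\delta_n$ with probability at least $1-\alpha$.
\item[(ii)] For every law $F$ on $\{1,2,\dots\}$ and every $\sigma>0$, no algorithm making at most $cn\ln(1/\alpha)$ calls estimates $\E Y$ to within $c\,\sigma\delta_n$ with probability at least $1-\alpha$ in all cases with $\tau\sim F$ and $\sd(Y)\le\sigma$.
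\end{itemize}
\end{thm}

\section{A quantum counterpart of Wald's identity}\label{sec:wald}

Fix $n$ and cut the tour after $n$ steps. Let $\mathcal W$ be the state space of registers $0,\dots,n$, each holding a symbol and its scratch work. In the vector $\psi_0\in\mathcal W$, register $0$ holds $Z_0$ and the others are blank. Let $A_t$ apply $O$ to the symbol in register $t-1$ and to register $t$. For $t<n$ let $E_t$ be the projection onto ``register $t$ is terminal'', and put $E_n:=I$. Define
\[
 \chi_t:=E_tA_t\psi_{t-1},\qquad \psi_t:=(I-E_t)A_t\psi_{t-1}\qquad(1\le t\le n).
\]
Then $\|\psi_{t-1}\|^2=\Fb(t)$ and $\psi_n=0$. In $\mathcal H:=\bigoplus_{t=0}^n\ket t\otimes\mathcal W$ consider
\[
 \Psi_0:=\ket0\psi_0,\qquad \Psi:=\sum_{t=1}^n\ket t\chi_t,\qquad \xi:=\Psi_0+\Psi,\qquad S:=\xi\xi^*-I .
\]
A measurement of $\Psi$ returns a tour cut after $n$ steps, with the correct law. Since $\|\xi\|^2=2$, the operator $S$ is unitary, $S^{-1}=S$ and $S\Psi_0=\Psi$. Thus $S$ is a source code for entire cut tours.

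\begin{thm}\label{th:wald}
Let positive numbers $a_t\ge\sqrt{\Fb(t)}$, $1\le t\le n$, be given, and put $L:=\sum_ta_t$. Let $0<\eta<1$. Every quantum algorithm that uses controlled $S$ at most $k$ times can be simulated, to within $\eta$ in total variation of the output, with at most $34kL/\eta^2$ calls to $O$.
\end{thm}

The algorithm may apply $S$ to vectors concentrated on the longest tours, and mean estimation does so when these tours carry much of the variance. The essential point of the next lemma is that its bound holds for all vectors.

\begin{lem}\label{lem:cat}
There are a Hilbert space $\mathcal L$, a unitary operator $U$ on $\mathcal H\oplus\mathcal L$ which makes two calls, and a linear map $l:\mathcal H\to\mathcal L$ such that
\[
 U(h+lh)=Sh+lh,\qquad \|lh\|^2\le3L\|h\|^2\qquad\text{for all }h\in\mathcal H .
\]
Apart from the two calls, $U$ depends only on $a_1,\dots,a_n$.
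\end{lem}

\begin{proof}
Let $\mathcal L$ be the sum of $2n$ further copies of $\mathcal W$, labelled $\ket{t^-}$ and $\ket{t^+}$ for $1\le t\le n$. Let $U_2$ be the identity on $\mathcal H$, and on $\mathcal L$ let
\[
 U_2\ket{t^-}y=\ket{t^+}A_ty,\qquad U_2\ket{t^+}y=\ket{t^-}A_t^*y .
\]
This takes two calls. Controlled on the label $t$, we move registers $t-1$ and $t$ into place, apply $O$ or $O^{-1}$, and move them back.

Let $\mathcal A$ be the closed span of the vectors
\begin{align}
 &\ket0\psi_0+a_1^{-1/2}\ket{1^-}\psi_0,\label{eq:A1}\\
 &a_t^{-1/2}\ket{t^+}y+\ket ty &&(E_ty=y,\ 1\le t\le n),\label{eq:A2}\\
 &a_t^{-1/2}\ket{t^+}y+a_{t+1}^{-1/2}\ket{(t+1)^-}y &&(E_ty=0,\ 1\le t<n).\label{eq:A3}
\end{align}
Let $U_1$ be $+I$ on $\mathcal A$ and $-I$ on $\mathcal A^\perp$. It makes no calls. Put $U:=U_2U_1$. Since $S\xi=\xi$ and $S=-I$ on $\xi^\perp$, we define $l$ separately on these two subspaces.

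For $\xi$ we put
\[
 l\xi:=\sum_{t=1}^n a_t^{-1/2}\big(\ket{t^-}\psi_{t-1}+\ket{t^+}(\chi_t+\psi_t)\big).
\]
This vector is fixed by $U_2$. Moreover $\xi+l\xi$ is the sum of \eqref{eq:A1}, of \eqref{eq:A2} with $y=\chi_t$, and of \eqref{eq:A3} with $y=\psi_t$. Hence $U(\xi+l\xi)=\xi+l\xi$, and
\[
 \|l\xi\|^2=2\sum_t\Fb(t)/a_t\le2L=L\|\xi\|^2 .
\]

Now let $h=\sum_{t=0}^n\ket th_t$ be orthogonal to $\xi$. Starting from $u_{n+1}:=0$, define backwards
\[
 v_t:=E_th_t+(I-E_t)u_{t+1},\qquad u_t:=A_t^*v_t,\qquad
 lh:=\sum_{t=1}^n a_t^{1/2}\big(\ket{t^-}u_t-\ket{t^+}v_t\big).
\]
The two summands of $v_t$ are orthogonal, so $\|u_t\|^2=\|v_t\|^2\le\|h_t\|^2+\|u_{t+1}\|^2$. It follows that $\|u_t\|\le\|h\|$ for all $t$, and $\|lh\|^2\le2L\|h\|^2$.

The inner products of \eqref{eq:A2} and \eqref{eq:A3} with $h+lh$ are $\langle y,h_t-v_t\rangle$ and $\langle y,u_{t+1}-v_t\rangle$, respectively. Both vanish by the definition of $v_t$. Also
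\[
 \langle\psi_{t-1},u_t\rangle=\langle\chi_t+\psi_t,v_t\rangle=\langle\chi_t,h_t\rangle+\langle\psi_t,u_{t+1}\rangle .
\]
Summing over $t$, we find that the inner product of \eqref{eq:A1} with $h+lh$ equals $\langle\psi_0,h_0+u_1\rangle=\langle\xi,h\rangle=0$. Therefore $U_1(h+lh)=-h-lh$. Since $U_2lh=-lh$, we obtain $U(h+lh)=-h+lh$.

Extend $l$ by linearity. The Cauchy--Schwarz inequality gives $\|l\|^2\le L+2L$.
\end{proof}

The vector $lh$ never has to be prepared. Theorem \ref{th:wald} follows from the lemma by the catalyst argument of Belovs, Jeffery and Yolcu \cite{BJY}, which we reproduce in Appendix \ref{app}.

\section{Confidence estimation}\label{sec:conf}

We use the following result, with its success probability raised by the median trick \cite{JVV}.

\begin{prop}[Kothari and O'Donnell {\cite[Theorem 1.1]{KO}}]\label{pr:KO}
Suppose that a unitary operator prepares a vector whose measurement gives an outcome in a finite probability space, and let $Y$ be a given real function of the outcome. For every integer $k\ge1$ there is an algorithm which uses controlled versions of this operator and its inverse at most $Ck$ times, and estimates $\E Y$ to within $\sd(Y)/k$ with probability at least $0.99$. No bound on $Y$ or $\sd(Y)$ is required.
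\end{prop}

To combine this with Theorem \ref{th:wald} we need the weights $a_t$. They can be learned one scale at a time, each stage using the weights found so far.

\begin{lem}\label{lem:pilot}
With at most $Cn$ calls one can compute $a_1,\dots,a_n\in(0,1]$, with $a_1=1$, such that with probability at least $0.99$,
\[
 a_t\ge\sqrt{\Fb(t)}\quad(1\le t\le n)\qquad\text{and}\qquad\sum_{t=1}^na_t\le6\Lambda_n .
\]
\end{lem}

\begin{proof}
Let $h:=\lfloor\log_2n\rfloor$ and $b_j:=\Fb(2^j)^{1/2}$. By monotonicity, $\sum_{j=0}^h2^jb_j\le2\Lambda_n$. We construct $\hat b_j\in(0,1]$ and set $a_t:=\hat b_j$ for $2^j\le t<2^{j+1}$. Start with $\hat b_0:=b_0=1$. At stage $j=1,\dots,h$ put
\[
 L_j:=\sum_{i<j}2^i\hat b_i,\qquad N_j:=7\cdot2^{(h+j)/2},\qquad k_j:=\lceil N_j/L_j\rceil .
\]
The indicator of $\{\tau\ge2^j\}$ is a function of the tour cut after $2^j-1$ steps. It has mean $b_j^2$ and standard deviation at most $b_j$. Estimate its mean by Proposition \ref{pr:KO} with $k=k_j$, simulated by Theorem \ref{th:wald} with $\eta=0.01$ and the weights already found. Since $L_j\le2^j\le N_j$, this takes at most $CN_j$ calls, whether or not these weights are valid. Let $x_j$ be the median of $C(h-j+1)$ independent repetitions, and put
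\[
 \hat b_j:=\min\big\{1,\ \sqrt{\max(x_j,0)}+1/k_j\big\}.
\]
The total number of calls is at most $C\sum_j(h-j+1)N_j\le Cn$.

Call stage $j$ successful if $|x_j-b_j^2|\le b_j/k_j$. Success implies $b_j\le\hat b_j\le b_j+2/k_j$. Given that the earlier stages were successful, each repetition achieves this accuracy with probability at least $0.98$. By Hoeffding's inequality, stage $j$ then fails with probability at most $0.01\cdot2^{-(h-j+1)}$. So all stages succeed with probability at least $0.99$. In that case the weights are valid and
\[
 L_{j+1}\le L_j\big(1+2^{j+1}/N_j\big)+2^jb_j .
\]
As $\sum_{j\le h}2^{j+1}/N_j<1$, we conclude that $\sum_{t\le n}a_t\le L_{h+1}\le e\sum_{j=0}^h2^jb_j\le6\Lambda_n$.
\end{proof}

\begin{prop}\label{pr:cut}
Let $Y$ be a given function of the tour cut after $n$ steps. With at most $Cn$ calls, and no knowledge of the generator, one can estimate $\E Y$ to within $\sd(Y)\,\delta_n/4$ with probability at least $0.97$.
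\end{prop}

\begin{proof}
Compute the weights by Lemma \ref{lem:pilot}. Their sum $L$ is at most $n$. Run the algorithm of Proposition \ref{pr:KO} with $k=\lceil24n/L\rceil$ through Theorem \ref{th:wald} with $\eta=0.01$. We always have $kL\le25n$, and $1/k\le\delta_n/4$ if $L\le6\Lambda_n$.
\end{proof}

We can now define the estimator. Let $\tilde\tau$, $\tilde\Xi$ and $\tilde d$ denote $\tau$, $\Xi(f)$ and $d$ multiplied by $\Ind(\tau\le n)$, and let $\tilde m:=\E\tilde\tau$.
\begin{enumerate}
\item Simulate independent tours classically, abandoning each one that is incomplete after $n$ steps. Stop after $R$ tours, where $R:=\min\{r:\sum_{k\le r}\tilde\tau_k\ge n\}$, and put $\theta_0:=\sum_{k\le R}\tilde\Xi_k\big/\sum_{k\le R}\tilde\tau_k$. If this would take more than $400n$ calls, stop and output $0$.
\item Use Proposition \ref{pr:cut} to obtain an estimate $\hat m$ of $\tilde m$ and an estimate $\hat y$ of the mean of $Y:=\tilde\Xi-\theta_0\tilde\tau$.
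\item Output $\theta_1:=\theta_0+\hat y/\hat m$, or $0$ if $\hat m=0$.
\end{enumerate}
The estimator $\hat\theta$ is the median of $\lceil C\ln(1/\alpha)\rceil$ independent outputs.

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
The bound on the number of calls is clear. Since $n\ge n_*$, we have $\tilde m\ge m/2$. Since $\E d=0$, the number $\mu:=\E\tilde d=-\E\,d\,\Ind(\tau>n)$ satisfies $|\mu|\le\|d\|\delta_n$, by \eqref{eq:facts}.

Consider Step 1 without the cap on calls. We have $\sum_{k\le R}\tilde\tau_k\le2n$, so Wald's first identity gives $\E R\le4n/m$. The expected number of calls is $\E R\cdot\E(\tau\wedge n)\le4n$. Wald's second identity, applied to $\tilde d_k-\mu$, gives
\[
 \E|\theta_0-\theta|\le\frac1n\,\E\Big|\sum_{k\le R}\tilde d_k\Big|
 \le\frac{\|d\|\sqrt{\E R}+|\mu|\,\E R}{n}\le\frac{6\|d\|}{\sqrt{nm}} .
\]
By Markov's inequality and $\Lambda_n\le\sqrt{nm}$, with probability at least $0.98$ the cap is not exceeded and
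\[
 |\theta_0-\theta|\,\Lambda_n\le600\|d\| .
\]
Condition on such a value of $\theta_0$. Then $Y=\tilde d+(\theta-\theta_0)\tilde\tau$ has mean $\mu+(\theta-\theta_0)\tilde m$. By \eqref{eq:facts}, $\sd(\tilde\tau)\le\Lambda_n$ and $\sd(Y)\le601\|d\|$. With probability at least $0.94$, Step 2 yields
\[
 |\hat m-\tilde m|\le\Lambda_n\delta_n/4\le m/4,\qquad|\hat y-\E Y|\le151\|d\|\delta_n .
\]
Then $\hat m\ge m/4$, and the identity
\[
 \hat m(\theta_1-\theta)=(\theta_0-\theta)(\hat m-\tilde m)+(\hat y-\E Y)+\mu
\]
shows that
\[
 |\theta_1-\theta|\le\frac4m(150+151+1)\|d\|\delta_n=1208\,\sas\,\rho(n).
\]
One output thus has this accuracy with probability at least $0.92$. Hoeffding's inequality for the median completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mean} (i)]
Simulate seven cut tours classically. With probability at least $0.99$ one of them is complete. Let $y_0$ be the value of $Y$ on the first complete one. Its conditional mean square distance from $\E Y$ is at most $2\sd(Y)^2$, so $\|Y-y_0\|\le15\sd(Y)$ with conditional probability at least $0.99$. Estimate the mean of $(Y-y_0)\Ind(\tau\le n)$ by Proposition \ref{pr:cut} and add $y_0$. With probability at least $0.97$ the estimation error is at most $\|Y-y_0\|\delta_n/4$. The bias is at most $\|Y-y_0\|\delta_n$, by \eqref{eq:facts}. Finally take a median as before.
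\end{proof}

\section{Lower bounds}\label{sec:lower}

We shall build chains whose transitions are read from a string of bits. A \emph{query} to a string $z$ multiplies the basis vector with address $q$ by $(-1)^{z_q}$. An idle address, on which nothing happens, is allowed. This is equivalent to the usual reversible reading of one bit.

For a matrix $H$ indexed by strings, let $H_q$ be obtained by setting to zero all entries $H(z,z')$ with $z_q=z'_q$. The next lemma is a version of the spectral adversary method \cite{BSS} which keeps track of the confidence level.

\begin{lem}\label{lem:adv}
Let $\mathcal Z$ be a set of bit strings of a fixed length, and let $s:\mathcal Z\to\{-1,1\}$. Let $H$ be a real symmetric matrix indexed by $\mathcal Z$ such that $H(z,z')=0$ whenever $s(z)=s(z')$, $\|H\|=1$, and $\|H_q\|\le\gamma$ for all $q$. Let $\alpha\le1/4$ and $G\ge8/\alpha$. For $(z^1,\dots,z^G)\in\mathcal Z^G$ put $\bar s:=G^{-1}\sum_gs(z^g)$. If an algorithm with $T$ queries returns the sign of $\bar s$ with probability at least $1-\alpha$ whenever $|\bar s|\ge1/2$, then $T\ge c\gamma^{-1}\ln(1/\alpha)$.
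\end{lem}

\begin{proof}
In this proof only, $\pi=3.14\ldots$ The diagonal matrix $\Sigma$ with entries $s(z)$ anticommutes with $H$. Hence there is a real unit vector $u$ with $Hu=u$, and $u\perp\Sigma u$. The matrix $B:=\Sigma H$ is real and antisymmetric, $\|B\|=1$, $Bu=\Sigma u$ and $B\Sigma u=-u$. Therefore
\[
 u_\phi:=e^{\phi B}u=\cos\phi\;u+\sin\phi\;\Sigma u,\qquad u_\phi(z)^2=u(z)^2\big(1+s(z)\sin2\phi\big).
\]
For real $\phi$, draw $z^1,\dots,z^G$ independently from $u_\phi^2$, so that each sign has mean $\sin2\phi$. Let $p(\phi)$ be the probability that the algorithm returns $+$. Then $p(\pi/4)\ge1-\alpha$ and $p(-\pi/4)\le\alpha$. By Chebyshev's inequality, $p\le2\alpha$ on the segment $I:=[-\pi/4,-\pi/6]$.

Place the input in an additional register, in the state $u_\phi^{\otimes G}$. A query to bit $q$ of $z^g$ acts on the $g$th factor as the diagonal matrix $D_q$ with entries $(-1)^{z_q}$. Let $\mathcal U$ be the whole algorithm, $\Pi$ the projection onto the answer $+$, and $\mathbf B$ the sum of the copies of $B$ acting on the $G$ factors. With $v:=u^{\otimes G}\otimes\ket0$ we have
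\[
 p(\phi)=\big\langle v,\ e^{-\phi\mathbf B}\,\mathcal U^*\Pi\,\mathcal U\,e^{\phi\mathbf B}v\big\rangle .
\]
This formula extends $p$ to an entire function. The operator $\mathbf B$ commutes with every factor of $\mathcal U^*\Pi\,\mathcal U$ except the $2T$ queries. Conjugation turns each query into a direct sum, over addresses, of the matrices $e^{-\phi B}D_qe^{\phi B}$.

Since $HD_q-D_qH=2H_qD_q$ and $\Sigma$ commutes with $D_q$, we have $\|BD_q-D_qB\|\le2\gamma$. So the derivative of $e^{-\phi B}D_qe^{\phi B}$ has norm at most $2\gamma$ for real $\phi$, and at most $2\gamma e^{2|\phi|}$ for complex $\phi$. Consequently
\[
 |p'(\phi)|\le4\gamma T\quad(\phi\in\mathbb R),\qquad |p(\phi)|\le(1+7\gamma)^{2T}\le e^{14\gamma T}\quad(|\phi|\le1).
\]
The first bound and $p(\pi/4)-p(-\pi/4)\ge1/2$ give $4\pi\gamma T\ge1$.

Let $\omega\in(0,1)$ be the harmonic measure of $I$, seen from $\pi/4$, in the unit disc slit along $I$. This is an absolute constant. The maximum principle for the subharmonic function $\ln|p|$ gives
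\[
 3/4\le p(\pi/4)\le(2\alpha)^\omega e^{14\gamma T}.
\]
Hence $\omega\ln(1/\alpha)\le14\gamma T+\ln(8/3)\le(14+4\pi)\gamma T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
The idea is to hide one long tour among shorter ones, each of which looks like the long one for a constant fraction of its life.

\emph{Step 1: slicing the law.} Put $r:=2\lceil4/\delta_n^2\rceil$, so that $8\le r\delta_n^2\le10$. Let $Q(x):=\max\{t:\Fb(t)\ge x\}$. If $x$ is uniform on $(0,1]$, then $Q(x)\sim F$. Cut $(0,1]$ into the slices $((k-1)/r,k/r]$. Give the first slice type $*$. For $k\ge2$, give slice $k$ type $j$ if $2^j\le Q(k/r)<2^{j+1}$. Let $M_j$ be the number of slices of type $j$, and let $j^*$ be the largest $j$ with $M_j>0$.

Let $F_j$ and $F_*$ be the laws of $Q(x)$ given the type of the slice containing $x$. As $Q$ is nonincreasing, $F_j$ is supported on $[2^j,\infty)$ and $F_*$ on $[2^{j^*},\infty)$. Moreover
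\begin{equation}\label{eq:mix}
 F=\frac1rF_*+\sum_j\frac{M_j}{r}F_j .
\end{equation}
Define blocks of times $I_0:=\{1\}$ and $I_j:=\{2^{j-1}+1,\dots,2^j\}$. We claim that
\begin{equation}\label{eq:count}
 \sum_j|I_j|\sqrt{M_j}\ge n/5 .
\end{equation}
The times with $r\Fb(t)<2$ contribute at most $n\sqrt{2/r}\le\Lambda_n/2$ to $\Lambda_n$. For every other $t$,
\[
 \frac{r\Fb(t)}3\le\lfloor r\Fb(t)\rfloor-1=\#\{k\ge2:Q(k/r)\ge t\}\le\sum_{j:\,2^{j+1}>t}M_j .
\]
Taking square roots and summing over these $t$, we obtain
\[
 \sqrt2\,n\le\frac{\sqrt r\,\Lambda_n}2\le\sqrt3\sum_j2^{j+1}\sqrt{M_j}\le4\sqrt3\sum_j|I_j|\sqrt{M_j},
\]
which implies \eqref{eq:count}.

\emph{Step 2: the strings.} A row consists of $2^{j^*}$ bits, divided into the blocks $I_0,\dots,I_{j^*}$. It has type $*$ if all blocks have even parity. It has type $j$ if $I_j$ is its only odd block. An \emph{array} $y$ is a list of $r$ rows, one of type $*$ and $M_j$ of each type $j$, in any order. Put $s(y):=(-1)^i$, where $i$ is the index of the row of type $*$.

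Define a matrix $H^0$ on arrays as follows. Let $i$ be the row of type $*$ in $y$. Choose a type $j$, a row $i'$ of type $j$ with $i'-i$ odd, and a time $t\in I_j$. Flip bit $t$ in rows $i$ and $i'$, call the result $y'$, and put $H^0(y,y'):=M_j^{-1/2}$. All other entries are zero. The two rows exchange their types, so $H^0$ is symmetric and joins only arrays of opposite signs.

In a uniformly random array, the expected number of eligible rows of type $j$ is $M_j\,r/(2(r-1))\ge M_j/2$. The norm of $H^0$ is at least its average row sum, so
\begin{equation}\label{eq:norm}
 \|H^0\|\ge\frac12\sum_j|I_j|\sqrt{M_j}\ge\frac n{10}.
\end{equation}
Now fix a bit $q=(i,t)$ with $t\in I_j$ and $M_j>0$; for all other bits $H^0_q=0$. The matrix $H^0_q$ is bipartite. It joins arrays in which row $i$ has type $*$ to arrays in which it has type $j$. An array of the first kind has at most $M_j$ neighbours, and one of the second kind has at most one. Hence $\|H^0_q\|\le M_j^{-1/2}\sqrt{M_j\cdot1}=1$.

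A \emph{table} $z$ is an array $y$ together with a \emph{key} of $n$ bits whose sum $\ell$ satisfies $(-1)^\ell=s(y)$. Put $s(z):=s(y)$. Let $\mathsf X_q$ flip bit $q$ of the key. The span of the tables is invariant under each $H^0\otimes\mathsf X_q$. Let $H$ be the restriction to this span of
\[
 \frac{H^0}{\|H^0\|}\otimes\frac1n\sum_{q=1}^n\mathsf X_q .
\]
A top eigenvector of $H^0$, extended so as not to depend on the key, shows that $\|H\|=1$. We have $\|H_q\|\le10/n$ for a bit of the array and $\|H_q\|\le1/n$ for a bit of the key. Thus Lemma \ref{lem:adv} applies with $\gamma=10/n$.

\emph{Step 3: the chain.} Fix $G:=\lceil8/\alpha\rceil$ tables $z^1,\dots,z^G$. With $\tau\sim F$, put
\[
 \kappa:=\sigma\rho(n)/6,\qquad D:=\kappa r\,\E(\tau\bmod n)\le\kappa rm .
\]
A tour runs the following two processes side by side, with independent random choices.
\begin{itemize}
\item[(a)] In step 1 it picks a table and a row $i$ uniformly. In step $t\ge1$ it reads bit $t$ of that row, until the type has been declared. If block $I_j$ is found to be odd, type $j$ is declared in step $2^j$. If all blocks are even, type $*$ is declared in step $2^{j^*}$ and a reward $(-1)^iD$ is paid. From the step of the declaration on, that step included, the tour ends according to the hazard rates of $F_j$ or $F_*$.
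\item[(b)] In steps $(k-1)n+1,\dots,kn$ it reads the key of a new uniformly chosen table $g_k$, for $k=1,2,\dots$. In step $kn$ it pays the reward $\kappa n\,s(z^{g_k})$, computed from the parity of the key.
\end{itemize}
Process (b) serves to centre the sums over very long tours.

The state records the step number, the current indices, the two running parities, the declared type, and whether the tour ends. Let $f$ be the total reward paid in the step. Let $J$ be the set of states which end a tour, let $\beta=1$, and let $\nu$ be the law of the state after step 1. The same rules define transitions from states that cannot be reached, with an undefined hazard rate read as $1$. From every state $J$ is reached almost surely.

By \eqref{eq:mix}, the tour length has law exactly $F$, and Assumption \ref{as:small} holds. A transition depends on at most two input bits. We implement it by drawing any new indices, reading these bits, drawing the rest of the new state, and erasing the bits by reading them again. Thus Assumption \ref{as:code} holds, and each call takes four queries.

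\emph{Step 4: mean and variance.} We have
\[
 \Xi(f)=(-1)^iD\,\Ind(\text{type }*)+\kappa n\sum_{k\le\tau/n}s(z^{g_k}).
\]
Taking expectations gives $m\theta=D\bar s/r+\kappa n\bar s\,\E\lfloor\tau/n\rfloor=\kappa m\bar s$. So $\theta=\kappa\bar s$ and
\[
 d=(-1)^iD\,\Ind(\text{type }*)+\kappa n\sum_{k\le\tau/n}\big(s(z^{g_k})-\bar s\big)-\kappa\bar s\,(\tau\bmod n).
\]
The $g_k$ are independent of $\tau$. The three terms therefore have norms at most $\kappa m\sqrt r$, $\kappa\sqrt{nm}$ and $\kappa\sqrt{nm}$. By \eqref{eq:facts}, $\sqrt{nm}\le m/\delta_n$. Hence $\|d\|\le(\sqrt{10}+2)\kappa m/\delta_n$, and $\sas\le6\kappa/\rho(n)=\sigma$.

Suppose that an algorithm with $N$ calls estimates $\theta$ to within $\kappa/3$, with probability at least $1-\alpha$, for all these chains. Then it finds the sign of $\bar s$ whenever $|\bar s|\ge1/2$. Lemma \ref{lem:adv} gives $4N\ge c\,n\ln(1/\alpha)$, which proves the claim.
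\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mean} (ii)]
Steps 1 and 2 do not use $m<\infty$. Take process (a) as the generator, and let $Y:=(-1)^i\sigma\sqrt r\,\Ind(\text{type }*)$. Then $\sd(Y)\le\sigma$ and $\E Y=\sigma\bar s/\sqrt r$, where $1/\sqrt r\ge\delta_n/\sqrt{10}$. Apply Lemma \ref{lem:adv} as before.
\end{proof}

\section{Bounding the rate}\label{sec:bounding}

It remains to express $\rho(n)$ through quantities that are available in applications.

\subsection{A second moment of the tour length}

The bound \eqref{eq:LMN} depends on the law of $\tau$ only through $n_0$, and only in a term of lower order. The quantum error behaves differently.

\begin{prop}\label{pr:moment}
Let $n\ge N_0\ge1$ and $\ell:=\sum_{i=0}^{n-1}(i+N_0)^{-1}$. Then
\[
 \frac{\sqrt{N_0\ell}}{2n}\le\sup\{\rho(n):\ n_0\le N_0\}\le\frac{\sqrt{3N_0\ell/2}}{n}.
\]
\end{prop}

\begin{proof}
By Cauchy--Schwarz, $(\sum_{i<n}\sqrt{p_i})^2\le\ell\sum_i(i+N_0)p_i\le3N_0\ell/2$.

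For the lower bound, note that $\ell\ge\ln2>1/2$. Put $p_i:=N_0/(4\ell(i+N_0)^2)$ for $1\le i<n$. These numbers add up to at most $1/2$. Give the remaining mass to $p_0$. The sequence $(p_i)$ is nonincreasing, so it arises from the law with $\Fb(t)=p_{t-1}/p_0$. For this law $n_0=2\sum_i ip_i\le N_0$ and $\sum_{i<n}\sqrt{p_i}\ge\ell\sqrt{N_0/(4\ell)}$.
\end{proof}

Suppose now that only $\sas\le\sigma$ and $n_0\le N_0$ are known, and that $n\ge CN_0$. By Theorem \ref{th:main}, the minimax error for a budget of order $n\ln(1/\alpha)$ is of exact order
\[
 \frac{\sigma}{n}\sqrt{N_0\ln\Big(1+\frac n{N_0}\Big)} .
\]

\subsection{Uniformly ergodic chains}

\begin{prop}\label{pr:doeblin}
Consider the chains satisfying Assumptions \ref{as:small} and \ref{as:code} with $J=\mathcal X$ and a given $\beta$, and let $n\ge4/\beta$. Both parts of Theorem \ref{th:main} hold within this class, with $\rho(n)$ replaced by $1/(n\sqrt\beta)$.
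\end{prop}

\begin{proof}
Here $p_i=\beta(1-\beta)^i$. Hence $n\rho(n)\le\sqrt\beta/(1-\sqrt{1-\beta})\le2/\sqrt\beta$ and $n_*\le4/\beta$. This gives the upper bound.

For the lower bound we simplify the construction of Section \ref{sec:lower}. Take $r:=2\lceil(n\beta)^2\rceil$ rows, each a single block of $h:=\lfloor1/\beta\rfloor$ bits. One row is even and the others are odd. There is no key. As in Step 2, $\|H^0_q\|\le1$ and $\|H^0\|\ge h\sqrt{r-1}/2\ge n/4$.

A tour reads a random row $i$ of a random array, pays $(-1)^iD$ in step $h$ if the row is even, and then idles. In every step it ends independently with probability $\beta$, so that $J=\mathcal X$. Then
\[
 \theta=\beta(1-\beta)^{h-1}D\bar s/r,\qquad \|d\|\le D/\sqrt r+\sqrt2\,|\theta|/\beta\le2D/\sqrt r .
\]
The choice $D:=\sigma\sqrt{r/\beta}/2$ gives $\sas\le\sigma$. Since $(1-\beta)^{h-1}\ge1/e$ and $\sqrt r\le2n\beta$, the coefficient of $\bar s$ in $\theta$ is at least $\sigma/(4en\sqrt\beta)$. Lemma \ref{lem:adv} finishes the proof.
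\end{proof}

\subsection{Drift condition}

Suppose that $V\ge1$, $PV\le\lambda V$ outside $J$ and $PV\le K$ on $J$, where $\lambda<1$. Let $T$ be the first regeneration time. It is shown in \cite[Section 6]{LMN}, following Baxendale \cite{Bax}, that
\[
 \E_x\sum_{i=1}^{T-1}V(X_i)\le\frac{\lambda(V(x)-1)}{1-\lambda}+\frac{K-\lambda}{\beta(1-\lambda)}-1,\qquad \pi(V)\le\frac{K-\lambda}{1-\lambda}.
\]

\begin{prop}\label{pr:drift}
Under this drift condition, $\displaystyle\sum_{i\ge0}\sqrt{p_i}\le\frac3{\sqrt\beta}\Big(\frac K{1-\lambda}\Big)^{3/4}$.
\end{prop}

\begin{proof}
With $A:=K/(\beta(1-\lambda))$ we have $\E_xT\le\E_x\sum_{i=0}^{T-1}V(X_i)\le AV(x)$. The inequality $T^2\le2\sum_{i=0}^{T-1}(T-i)$ and the Markov property give $\E_\pi T^2\le2A^2\pi(V)=:b^2$. By Kac's theorem, $p_{t-1}=\Pr_\pi(T=t)$. Therefore
\[
 \Big(\sum_i\sqrt{p_i}\Big)^2\le\E_\pi(b^2+T^2)\sum_{t\ge1}\frac1{b^2+t^2}\le4b .
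\]
It remains to substitute $\pi(V)\le K/(1-\lambda)$.
\end{proof}

Consequently $\Pr(|\hat\theta-\theta|>\varepsilon)\le\alpha$ can be achieved with
\[
 C\left[\frac{\sas}{\varepsilon\sqrt\beta}\Big(\frac K{1-\lambda}\Big)^{3/4}+n_0+1\right]\ln\frac1\alpha
\]
calls. No factor $\ln(1/\varepsilon)$ appears. Under the assumptions of \cite[Section 6]{LMN}, the explicit bounds given there may be substituted for $\sas$ and $n_0$. We do not claim that the dependence on the drift parameters is optimal.

\section{Example}\label{sec:example}

The obvious way to use tours on a quantum computer is to cut them after $h$ steps, pay $h$ calls for each use, and apply Proposition \ref{pr:KO}. With $n$ calls, the resulting bound on the error is of order
\begin{equation}\label{eq:naive}
 \min_h\Big(\frac hn+\sqrt{\Pr(\tau>h)}\Big).
\end{equation}
Table 1 compares \eqref{eq:naive} with the minimax rate for several fixed laws. The classical rate is $n^{-1/2}$ in every row.

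\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Order of $\Fb(t)$ & $n_0$ & Bound \eqref{eq:naive} & Minimax rate $\rho(n)$\\
\hline
$e^{-t}$ & finite & $n^{-1}\ln n$ & $n^{-1}$\\
$t^{-a}$, $a>2$ & finite & $n^{-a/(a+2)}$ & $n^{-1}$\\
$t^{-2}(\ln t)^{-2}$ & finite & $(n\ln n)^{-1/2}$ & $n^{-1}\ln\ln n$\\
$t^{-2}$ & infinite & $n^{-1/2}$ & $n^{-1}\ln n$\\
$t^{-a}$, $1<a<2$ & infinite & $n^{-a/(a+2)}$ & $n^{-a/2}$\\
\hline
\end{tabular}

\medskip
Table 1. Order of the error as $n\to\infty$, at a fixed confidence level.
\end{center}

The third row satisfies the moment condition of \cite{LMN}, yet the rate $1/n$ cannot be guaranteed. In the last row the bound for a fixed cut is worse than the classical one. The optimal exponent there moves continuously from the quantum value $1$ to the classical value $1/2$ as $a$ decreases to $1$.

\section{Connections with other results}\label{sec:discuss}

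\subsection{Quantum Monte Carlo}

Quantum estimation of a mean under a variance bound goes back to Heinrich \cite{Hei} and Montanaro \cite{Mon}. Its optimal form is Proposition \ref{pr:KO}. In these results every sample has the same cost. For MCMC, the algorithms of \cite{Mon,CH} use reversibility, a bound on the spectral gap and a coherent encoding of $\pi$. Nonreversible chains are considered in \cite{CPM}, where the aim is to construct a reflection about that encoding.

Quantum regenerative simulation was proposed by Srikant \cite{Sri} for delay probabilities in queueing systems, with tours cut at a fixed horizon. We are not aware of an earlier matching upper and lower bound for regenerative estimation.

\subsection{Algorithms with variable running time}

Ambainis \cite{Amb} discovered that quantum search can take advantage of unequal running times. Variable-time amplitude estimation was developed by Chakraborty, Gily\'en and Jeffery \cite{CGJ}. The closest predecessor of Theorem \ref{th:mean} (i) is the variable-time mean estimator of Hamoudi and Magniez \cite{HM}. It treats nonnegative outputs with relative error. Its cost is stated through the second moment of the running time, with additional logarithmic factors. Theorem \ref{th:mean} removes such factors and identifies $\Lambda_n$ as the right measure of running time.

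The weighted vectors in Lemma \ref{lem:cat} are modelled on the history states of Jeffery \cite{Jef}. In the language of \cite{BJY}, the operator $U$ is a transducer. Transducers have also been used to amortize the steps of a quantum walk \cite{CAG}. What we add is a transducer for the preparation of the random tour itself, with a bound valid on every vector, together with a way to learn its weights within the budget.

For variable-time search, Ambainis, Kokainis and Vihrovs \cite{AKV} showed that the square root of a logarithm is unavoidable in the worst case over running times with a given sum of squares. Vihrovs \cite{Vih} obtained the matching algorithm. The logarithm in Proposition \ref{pr:moment} is the same phenomenon, and the idea of using many time scales in a lower bound comes from \cite{AKV}. Our lower bound concerns estimation and holds for each prescribed law and confidence level. The use of growth estimates to obtain lower bounds for small error probabilities goes back to \cite{BCWZ}.

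\subsection{Scope of the results}

We count calls, not elementary gates. The algorithm stores a cut tour and addresses its registers in superposition, and our constants are large. The chains of Section \ref{sec:lower} are in general not reversible, and the algorithm sees them only through Assumption \ref{as:code}. A particular chain, or one supplied with its time reversal or its target density, may be easier than the worst case in Corollary \ref{cor:main}.

\appendix
\section{Proof of Theorem \ref{th:wald}}\label{app}

The argument is that of \cite{BJY}. Defer all measurements and write the algorithm as $W_kSW_{k-1}\cdots SW_0$, acting on a unit vector $\phi_0$ in a space $\mathcal G$. Here the $W_j$ make no calls, and $S$ is understood to be controlled and tensored with an identity. Extending $U$ and $l$ in the same way preserves Lemma \ref{lem:cat}. Put $\phi_1:=W_0\phi_0$ and $\phi_{j+1}:=W_jS\phi_j$, so that $\phi_{k+1}$ is the final vector.

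Take copies $\mathcal G_0,\dots,\mathcal G_k$ of $\mathcal G$ and $\mathcal L_1,\dots,\mathcal L_k$ of $\mathcal L$. Let $\mathcal M:=\bigoplus_{j=1}^k(\mathcal G_j\oplus\mathcal L_j)$. Define a unitary operator $\tilde U$ on $\mathcal G_0\oplus\mathcal M$ in two steps. First apply $U$ to every $\mathcal G_j\oplus\mathcal L_j$ with $j\ge1$. This is a single controlled application of $U$ which ignores the label $j$, so it takes two calls. Then move the content of each $\mathcal G_j$ to $\mathcal G_{j+1}$ while applying $W_j$, with indices modulo $k+1$. By Lemma \ref{lem:cat} and $L\ge1$, the vector $\zeta:=\bigoplus_{j=1}^k(\phi_j+l\phi_j)$ satisfies
\[
 \tilde U(\phi_0\oplus\zeta)=\phi_{k+1}\oplus\zeta,\qquad\|\zeta\|^2\le k(1+3L)\le4kL .
\]

Let $N:=\lceil16kL/\eta^2\rceil$ and work in $(\mathbb C^N\otimes\mathcal G)\oplus\mathcal M$. Start from $N^{-1/2}\sum_i\ket i\phi_0$. For $i=1,\dots,N$ in turn, apply $\tilde U$ to $(\ket i\otimes\mathcal G)\oplus\mathcal M$. If $N^{-1/2}\zeta$ were added to the initial vector, the result would be exactly
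\[
 N^{-1/2}\sum_i\ket i\phi_{k+1}\ \oplus\ N^{-1/2}\zeta .
\]
By linearity and unitarity, the actual result is within $2\|\zeta\|/\sqrt N\le\eta$ of $N^{-1/2}\sum_i\ket i\phi_{k+1}$. The laws of the outputs therefore differ by at most $\eta$ in total variation. The number of calls is $2N\le34kL/\eta^2$. \qed

\end{document}
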